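# Regularity windows of gradient operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maximal $\rho$-semimonotone operator $T$ has a regularity window: an interval of values of $\lambda$ for which $T+\lambda I$ is onto and has a Lipschitz inverse. We ask how many windows a gradient can have, and whether a window forces semimonotonicity. Let $E(T)$ be the set of $\lambda\in\mathbb R$ for which $T+\lambda I$ is not injective. For the gradient of any $C^1$ function on $\mathbb R^n$, we prove that $E(T)$ is a union of at most $n$ intervals, and that it has interior points unless $T$ is affine. Every nonempty union of at most $n$ intervals occurs. For the Clarke subdifferential of any locally Lipschitz function on $\mathbb R^n$, we prove that local injectivity throughout the window is equivalent to maximal $\rho$-semimonotonicity. For these operators and $\lambda\notin\overline{E(T)}$, the best Lipschitz constant of $(T+\lambda I)^{-1}$ is $1/\operatorname{dist}(\lambda,E(T))$.

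**keywords:** semimonotonicity, surjectivity, nonlinear spectrum, Morse index.

## 1 Introduction

We begin with the notion of semimonotonicity, due to Gárciga Otero and Iusem [8], and with two uniqueness properties.

**Definition 1.** *Let $H$ be a Hilbert space, $T:H\to\mathcal P(H)$ an operator with graph $G(T)$, and $\rho\in(0,1)$.*

*i) $T$ is $\rho$-semimonotone if $\langle x-y,u-v\rangle\ge-\frac\rho2(\|x-y\|^2+\|u-v\|^2)$ for all $(x,u),(y,v)\in G(T)$. It is maximal $\rho$-semimonotone if, moreover, no larger graph has this property.*

*ii) $T$ is injective on $U\subset H$ if $T(x)\cap T(y)=\emptyset$ for all distinct $x,y\in U$. It is locally injective if it is injective on a neighborhood of each point.*

Put
$$\theta=\rho^{-1}\sqrt{1-\rho^2},\qquad \beta=\rho^{-1}-\theta,\qquad \eta=\rho^{-1}+\theta .$$
The main result of [8] says that if $T$ is maximal $\rho$-semimonotone, then $T+\lambda I$ is onto and has a Lipschitz inverse for every $\lambda$ in the *regularity window* $(\beta,\eta)$. We study the values of $\lambda$ at which even uniqueness of solutions fails.

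**Definition 2.** *$E(T)$ is the set of $\lambda\in\mathbb R$ such that $T+\lambda I$ is not injective on $H$. Its subset $E_{\rm loc}(T)$ consists of those $\lambda$ for which $T+\lambda I$ is not locally injective.*

If $T$ is a symmetric $n\times n$ matrix, $E(T)$ is the spectrum of $-T$. It has at most $n$ points, and $\|(T+\lambda I)^{-1}\|=1/\operatorname{dist}(\lambda,E(T))$. As observed in [8], $T$ is $\rho$-semimonotone exactly when $E(T)$ misses $(\beta,\eta)$. Lemma 1 of [8] amounts to the same criterion for functions of one real variable. Symmetric matrices and continuous real functions are both gradients, which suggests a question: *how much of this spectral picture holds for an arbitrary gradient on $\mathbb R^n$?*

All of it holds, once points are replaced by intervals. Here an interval is any connected subset of $\mathbb R$.

- If $T=\nabla f$ with $f\in C^1(\mathbb R^n)$, then $E(T)$ is a nonempty union of at most $n$ intervals, and there is no other restriction on it (Theorem 2).
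- If $T=\partial f$ is the Clarke subdifferential of a locally Lipschitz $f:\mathbb R^n\to\mathbb R$, then $T$ is maximal $\rho$-semimonotone if and only if $E_{\rm loc}(T)$ misses $(\beta,\eta)$. The formula for the norm of the inverse also persists (Theorem 1, Corollaries 1 and 2).

The second statement is a converse to the theorem of [8], under a hypothesis that involves neither existence of solutions nor any estimate. The two statements together show that, for a continuous gradient, local uniqueness at just $n$ values of $\lambda$ produces a whole window of global well-posedness (Corollary 3).

For $C^2$ functions, such questions can be approached by following the eigenvalues of the Hessian and applying Hadamard's global inverse theorem. A continuous gradient, however, may be nowhere differentiable. Even when it is Lipschitz, the eigenvalues of its almost everywhere defined derivative can give the wrong answer (Example 3).

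The closest earlier results that we know concern a single value of $\lambda$. Ball [2] proved that a $C^1$ function on a convex domain is strictly convex if its gradient is locally injective and it has a locally supporting hyperplane at one point. Guerra and Tione [10, Theorem 5.1] proved that, for a locally injective gradient on a connected domain, the critical groups of $f-\langle\nabla f(x),\cdot\rangle$ at $x$ do not depend on $x$. For minimizers rather than critical points, uniqueness of proximal points is known to force hypomonotonicity [14]. Two-parameter semimonotonicity is developed in [7], and nonlinear spectra are surveyed in [1]. Bounding the number of spectral intervals by a monotone integer label is an idea familiar from the Sacker–Sell theory of linear differential systems [12].

Our contribution is to compare two values of $\lambda$. To each $\lambda\notin E_{\rm loc}(\nabla f)$ we attach an index $k(\lambda)\in\{0,\dots,n\}$. For $a<b$ we show that $k(a)-k(b)$ is itself the index of an auxiliary function. When $k(a)=k(b)$ this function is locally convex, and its convexity is precisely the semimonotonicity inequality for the window $(a,b)$.

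## 2 The non-uniqueness set

For two points $(x,u),(y,v)$ of a graph we write $\Delta x=x-y$ and $\Delta u=u-v$. Given real numbers $a<b$, consider the inequality
$$\langle\Delta u+a\Delta x,\ \Delta u+b\Delta x\rangle\ge0.\tag{1}$$

**Proposition 1.** *Inequality (1) holds if and only if*
$$\|\Delta u+\lambda\Delta x\|\ge\min\{\lambda-a,\,b-\lambda\}\,\|\Delta x\|\tag{2}$$
*holds for $\lambda=(a+b)/2$, and then (2) holds for all $\lambda\in(a,b)$. An operator is $\rho$-semimonotone if and only if its graph satisfies (1) with $(a,b)=(\beta,\eta)$.*

*Proof.* The left side of (1) equals $\|\Delta u+\frac{a+b}2\Delta x\|^2-(\frac{b-a}2)^2\|\Delta x\|^2$. The other values of $\lambda$ follow from the triangle inequality. For the last assertion, expand (1) using $\beta\eta=1$ and $\beta+\eta=2/\rho$. □

### 2.1 The one dimensional case, and three examples in the plane

**Proposition 2.** *If $J_1,\dots,J_n$ are nonempty intervals, there is $f\in C^1(\mathbb R^n)$ with $E(\nabla f)=J_1\cup\dots\cup J_n$.*

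*Proof.* Choose a continuous $\alpha_i:\mathbb R\to\mathbb R$ with range $J_i$, such that each endpoint belonging to $J_i$ is attained on a nondegenerate interval. Let $T_i(t)=-\int_0^t\alpha_i$. Then $E(T_i)$ is the set of averages of $\alpha_i$ over nondegenerate compact intervals, which is $J_i$. The map $T(x)=(T_1(x_1),\dots,T_n(x_n))$ is a gradient, and $T+\lambda I$ is injective exactly when each $T_i+\lambda I$ is. □

The next two examples show that the gradient structure is needed in our results.

**Example 1.** Let $R$ be the rotation of $\mathbb R^2$ by a right angle, and let $T=-\rho^{-1}I+\varepsilon R$ with $0<\varepsilon<\theta$. Then $T+\lambda I$ is invertible for every real $\lambda$. By Proposition 1, $T$ is not $\rho$-semimonotone.

**Example 2.** Let $C=\{c_j\}\subset\mathbb R$ be countable. The generalized inverse $\alpha$ of $s\mapsto s+\sum_{c_j<s}2^{-j}$ is continuous. It equals $\lambda$ on a nondegenerate interval exactly when $\lambda\in C$. Define the $C^1$ map
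$$T(x_1,x_2)=\Big(x_2-2\int_0^{x_1}\alpha,\ -\int_0^{x_1}\alpha^2\Big).$$
Eliminating $x_2-y_2$ from $(T+\lambda I)(x)=(T+\lambda I)(y)$ gives $\int_{y_1}^{x_1}(\alpha-\lambda)^2=0$, and $x_1=y_1$ forces $x=y$. Hence $E(T)=C$. In particular $E(T)=\mathbb Q$ is possible.

**Example 3.** In polar coordinates, let $f=r^2\cos3\vartheta$. Its gradient is Lipschitz, and off the origin
$$\det\nabla^2f=-14\cos^23\vartheta-9\sin^23\vartheta\le-9 .$$
So the eigenvalues of the Hessian stay away from $0$. Nevertheless $0\in E_{\rm loc}(\nabla f)$, because $\nabla f$ is even.

## 3 The index of a locally injective gradient

### 3.1 Isolated critical points

We first recall the Conley index of a smooth gradient flow [5, 13]. Let $h$ be smooth near a compact set $B\subset\mathbb R^m$. Let $\Sigma$ be the union of the complete trajectories of $\dot x=-\nabla h(x)$ contained in $B$. The set $B$ is *isolating* if $\Sigma\subset\operatorname{int}B$.

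In that case, compact sets $L\subset N\subset B$ form an *index pair* if $\Sigma\subset\operatorname{int}(N\setminus L)$, the set $L$ is positively invariant relative to $N$, and every trajectory leaving $N$ first meets $L$. The pointed homotopy type of $N/L$ depends only on $\Sigma$ and the flow. Its Poincaré polynomial
$$P(h,B)=\sum_j\dim\tilde H_j(N/L;\mathbb Q)\,z^j$$
has the following standard properties.

- **(C1)** It is constant along a smooth family of functions for which $B$ remains isolating.
- **(C2)** The polynomial of $h_1(x)+h_2(y)$ on $B_1\times B_2$ is $P(h_1,B_1)P(h_2,B_2)$.
- **(C3)** Near $0$, a nondegenerate quadratic form with $k$ negative eigenvalues has polynomial $z^k$.
- **(C4)** Its value at $z=-1$ is the Brouwer degree $\deg(\nabla h,\operatorname{int}B,0)$; see [11].

We pass to locally Lipschitz functions $g$ by approximation. The Clarke subdifferential $\partial g$ is locally bounded, has closed graph, and has nonempty convex values. Also $\partial(-g)=-\partial g$, and $\partial(g+\varphi)=\partial g+\nabla\varphi$ for $\varphi\in C^1$; see [4]. A point $x$ is *critical* if $0\in\partial g(x)$. We write $B_r$ for the closed ball of radius $r$ about $0$.

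Call a smooth $h$ a *$\delta$-approximation* of $g$ on $B$ if
$$|h(x)-g(x)|\le\delta,\qquad\operatorname{dist}\big(\nabla h(x),\operatorname{conv}\partial g(x+B_\delta)\big)\le\delta\qquad(x\in B).$$
These functions form a convex set, which contains all sufficiently fine mollifications of $g$. The properties of $\partial g$ give:

**(A)** If $h_j$ is a $\delta_j$-approximation, $\delta_j\to0$ and $x_j\to x$ in $B$, then $(\nabla h_j(x_j))$ is bounded and its cluster points lie in $\partial g(x)$.

In particular, on a compact subset of $B$ without critical points of $g$, the norm $\|\nabla h\|$ has a positive lower bound that is uniform for small $\delta$.

We say that $B$ *isolates* $\bar x$ if $\bar x\in\operatorname{int}B$ and $\bar x$ is the only critical point of $g$ in $B$.

**Lemma 1.** *Suppose that $B$ isolates $\bar x$. For all sufficiently small $\delta$, the set $B$ is isolating for every $\delta$-approximation $h$, and $P(g,\bar x):=P(h,B)$ is independent of $h$, $\delta$ and $B$.*

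*For $C^1$ functions, this polynomial satisfies (C2) and (C3). Moreover, $P(g_\tau,x_\tau)$ is constant along any path $g_\tau$ that is continuous in the $C^1$ norm near $B$, provided that $B$ isolates a critical point $x_\tau$ of each $g_\tau$.*

*Proof.* Assume $\bar x=0$ and $g(0)=0$. Fix $r>0$ with $B_{2r}\subset\operatorname{int}B$. There is $c>0$ such that $\|\nabla h\|\ge c$ on $B\setminus\operatorname{int}B_r$ for small $\delta$. Therefore
$$h\text{ changes by at least }cr\text{ along any trajectory joining }B_r\text{ to }\partial B_{2r}.\tag{3}$$
As $\delta\to0$, the critical points of $h$ in $B$ tend to $0$, and so do their values. The limit sets of a complete trajectory in $B$ consist of critical points. Hence $\sup_\Sigma|h|\to0$, and (3) gives $\Sigma\subset B_{2r}$ for small $\delta$. Thus $B$ is isolating. Since $r$ can be arbitrarily small, the choice of $B$ is immaterial. Independence of $h$ and $\delta$ follows from (C1) and the convexity of the set of approximations.

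Properties (C2) and (C3) follow by $C^1$ approximation. Finally, for $\tau$ near $\tau_0$, every $\delta$-approximation of $g_\tau$ is a $2\delta$-approximation of $g_{\tau_0}$. So $P(g_\tau,x_\tau)$ is locally constant. □

The next proof uses neighborhoods of Gromoll–Meyer type [9] and the usual deformation argument of critical point theory.

**Lemma 2.** *Let $0$ be an isolated critical point of a locally Lipschitz function $g$ with $g(0)=0$.*

*i) If $P(g,0)$ has a nonzero constant term, then $0$ is a local minimizer of $g$.*

*ii) If $P(g,0)\ne0$ and $\varepsilon>0$, then for every sufficiently small $p$ there is $x\in B_\varepsilon$ with $p\in\partial g(x)$ and $g(x)-\langle p,x\rangle\le\varepsilon\|p\|$.*

*Proof.* Keep $B,r,c$ as above and put $\kappa=cr/4$. We may assume that $\varepsilon<r$ and $|g|<\kappa/4$ on $B_\varepsilon$. For small $\delta$ we have $|h|<\kappa/3$ on $B_\varepsilon$, and $\|\nabla h\|\ge c'$ on $B\setminus\operatorname{int}B_{\varepsilon/2}$, where $c'>0$ does not depend on $\delta$.

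Let $N$ be the union of all trajectory segments that lie in $B\cap\{|h|\le\kappa\}$ and meet $B_\varepsilon$. Let $L=N\cap\{h\le-\kappa/2\}$. The set $N$ is path connected and, by (3), contained in $B_{2r}$. It is compact, because each of its points is joined to $B_\varepsilon$ by a segment of duration at most $2\kappa/c'^2$. A trajectory starting in $N$ stays in $N$ as long as $h\ge-\kappa$.

For small $\delta$, every point of $\Sigma$ flows into $\operatorname{int}B_\varepsilon$ within $\operatorname{int}B\cap\{|h|<\kappa/2\}$, and so do all nearby points. Thus $(N,L)$ is an index pair. Since $-\kappa/2$ is a regular value of $h$ in $B$, the flow stopped on reaching $L$ defines a continuous deformation of $N/L$.

i) If $0$ is not a local minimizer, take $y\in B_\varepsilon$ with $g(y)<0$. For small $\delta$, the value $h(y)$ lies below all critical values of $h$ in $B$, so the trajectory of $y$ reaches $L$. Hence $L\neq\emptyset$, the space $N/L$ is path connected, and the constant term vanishes.

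ii) Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $B_{\varepsilon/2}$ and supported in $\operatorname{int}B_\varepsilon$. Let $p$ satisfy
$$(1+\varepsilon\|\nabla\chi\|_\infty)\|p\|<c',\qquad \varepsilon\|p\|<\kappa/6,$$
and put $\tilde h=h-\chi\langle p,\cdot\rangle$. Every critical point $x\in B$ of $\tilde h$ lies in $B_{\varepsilon/2}$ and satisfies $\nabla h(x)=p$. Also $\tilde h=h$ off the support of $\chi$, and $\tilde h>-\kappa/2$ on $B_\varepsilon$. Hence the flow of $-\nabla\tilde h$, stopped on reaching $L$, is another deformation of $N/L$.

Fix $\omega>0$, and take $\delta$ so small that the critical values of $h$ in $B$ are less than $\omega$. In finite time the first deformation carries $N$ into
$$N\cap\{h\le\omega\}\subset K:=N\cap\{\tilde h\le\omega+\varepsilon\|p\|\}.$$
If $\tilde h$ had no critical point in the compact set $K$, the second deformation would carry $K$ into $L$ in finite time. Then $N/L$ would be contractible, contrary to $P(g,0)\ne0$. So there is $x\in B_{\varepsilon/2}$ with
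$$\nabla h(x)=p,\qquad h(x)-\langle p,x\rangle\le\omega+\varepsilon\|p\|.$$
Let $\omega$ and $\delta$ tend to $0$, and apply (A). □

### 3.2 The Legendre transform

The usual computation of the gradient of a Legendre transform requires convexity or some regularity of the inverse map. We have neither, and use Lemma 2 instead.

**Lemma 3.** *Let $g$ be locally Lipschitz on an open set $U\subset\mathbb R^n$, with $\partial g$ injective on $U$. Then $V=\partial g(U)$ is open, the inverse $S:V\to U$ is continuous, and*
$$g^*(p):=\langle p,S(p)\rangle-g(S(p))$$
*is a $C^1$ function with $\nabla g^*=S$.*

*Proof.* Fix a point of the graph of $\partial g$. After translating and subtracting an affine function, we may assume that this point is $(0,0)$ and that $g(0)=0$. Take $B_r\subset U$ and a $\delta$-approximation $h$ on $B_r$. For small $\delta$, the vectors
$$\nabla h(x)-\tau\nabla h(0),\qquad\nabla h(x)-\nabla h(-\tau x)\qquad(\|x\|=r,\ 0\le\tau\le1)$$
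are all nonzero. This follows from (A), injectivity, and the inclusion $\tau\,\partial g(0)\subset\partial g(0)$.

Hence $\nabla h$ has the same degree as the odd map $\nabla h(x)-\nabla h(-x)$. This degree is odd by Borsuk's theorem, so $P(g,0)\ne0$ by (C4). Likewise $P(-g,0)\ne0$.

Given $\varepsilon>0$, apply Lemma 2(ii) to $g,p$ and to $-g,-p$. By injectivity both applications produce the same point. Thus every sufficiently small $p$ belongs to $V$ and satisfies $\|S(p)\|\le\varepsilon$ and $|g^*(p)|\le\varepsilon\|p\|$. □

If $g$ is $C^1$ and $\nabla g$ is injective near $x$, we write $P_x(g)=P(g-\langle\nabla g(x),\cdot\rangle,x)$. The next lemma compares a function with its quadratic perturbations. Relating primal and dual indices through a function of both variables is a classical device for smooth problems; compare [6].

**Lemma 4.** *Let $g$ be $C^1$ near $\bar x\in\mathbb R^n$ with injective gradient, and let $\bar p=\nabla g(\bar x)$.*

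*i) There is $k\in\{0,\dots,n\}$ with $P_{\bar x}(g)=z^k$ and $P_{\bar p}(-g^*)=z^{n-k}$. We write $k=\operatorname{ind}(g,\bar x)$.*

*ii) Let $s>0$, and suppose that $g_s=g-\frac s2\|\cdot\|^2$ also has injective gradient near $\bar x$. Then $\psi=\frac1{2s}\|\cdot\|^2-g^*$ has injective gradient near $\bar p$, and*
$$\operatorname{ind}(g_s,\bar x)=\operatorname{ind}(g,\bar x)+\operatorname{ind}(\psi,\bar p).\tag{4}$$

*Proof.* We may assume $\bar x=\bar p=0$ and $g(0)=0$. Let either $s=0$ or $s$ be as in (ii). On a product of two small balls define, for $0\le\tau\le1$,
$$\Phi_\tau(x,p)=g_s(x)+\tau\langle x,p\rangle-g^*(p)-g(\tau x).$$
These functions are $C^1$ by Lemma 3. If $\nabla_p\Phi_\tau=0$, then $p=\nabla g(\tau x)$, and therefore $\nabla_x\Phi_\tau=\nabla g_s(x)$. So the origin is the only critical point of each $\Phi_\tau$. At the ends of the path,
$$\Phi_0=g_s(x)-g^*(p),\qquad\Phi_1=\langle x,p\rangle-g^*(p)-\tfrac s2\|x\|^2 .$$
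Lemma 1 gives
$$P(\Phi_1,0)=P_0(g_s)\,P_0(-g^*).\tag{5}$$

i) Take $s=0$. The functions $\langle x,p\rangle-\tau g^*(p)$ have the origin as their only critical point. They join $\Phi_1$ to the form $\langle x,p\rangle$, which has $n$ negative eigenvalues. Thus $P_0(g)P_0(-g^*)=z^n$. Both factors are polynomials with nonnegative integer coefficients, so they are $z^k$ and $z^{n-k}$.

ii) By Lemma 3,
$$\nabla\psi(\nabla g(x))=s^{-1}\nabla g_s(x),\tag{6}$$
so $\nabla\psi$ is injective near $0$. The functions $\psi(p)-\frac s2\|x-\tau p/s\|^2$ have the origin as their only critical point, and the one with $\tau=1$ is $\Phi_1$. Taking $\tau=0$ gives $P(\Phi_1,0)=z^nP_0(\psi)$. Together with (5) and (i), this yields (4). □

The following lemma recovers, in the present language, the results of [2] and [10] quoted in the introduction.

**Lemma 5.** *Let $g$ be $C^1$ on an open subset of $\mathbb R^n$, with locally injective gradient. Then $\operatorname{ind}(g,\cdot)$ is locally constant. The function $g$ is convex near points of index $0$ and concave near points of index $n$.*

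*Proof.* Local constancy follows from Lemma 1, applied to the functions $g-\langle\nabla g(y),\cdot\rangle$.

Suppose that the index is $0$ on a ball. By Lemma 2(i), each point $y$ of the ball locally minimizes $g-\langle\nabla g(y),\cdot\rangle$. If $g$ exceeded its chord on some segment in the ball, consider the first point at which the excess is largest. The derivative of the excess vanishes there, so this point is also a local minimizer of the excess. Then slightly earlier points are maximizers too, a contradiction. Hence $g$ is convex on the ball.

If the index is $n$, then $-g^*$ has index $0$ by Lemma 4(i), and so is locally convex. Thus $-(\nabla g)^{-1}$ is locally monotone, and so is $-\nabla g$. □

## 4 Regularity windows

To treat point-to-set operators we shall change coordinates in their graphs. We therefore work with sets that are only locally graphs of gradients.

**Definition 3.** *A gradient surface is a nonempty closed connected set $G\subset\mathbb R^n\times\mathbb R^n$, each point of which has a relatively open neighborhood of the form $\{(x,\nabla f(x)):x\in U\}$, with $U$ open and $f\in C^1(U)$.*

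For such a set define $\pi_\lambda:G\to\mathbb R^n$ by $\pi_\lambda(x,u)=u+\lambda x$. Let $\Lambda(G)$ be the set of $\lambda$ for which $\pi_\lambda$ is locally injective. For $\lambda\in\Lambda(G)$ put
$$k(\lambda)=\operatorname{ind}\big(f+\tfrac\lambda2\|\cdot\|^2,x\big).$$
By Lemma 5 and connectedness, this number does not depend on the point of $G$ at which it is computed.

**Proposition 3.** *Let $G$ be a gradient surface, and let $a<b$ belong to $\Lambda(G)$. Then $k(a)\ge k(b)$. If $k(a)=k(b)$, then (1) holds for all pairs of points of $G$, and $\pi_\lambda$ is a homeomorphism of $G$ onto $\mathbb R^n$ for every $\lambda\in(a,b)$.*

*Proof.* Near any point of $G$, apply Lemma 4(ii) with $g=f+\frac b2\|\cdot\|^2$ and $s=b-a$. It shows that $k(a)-k(b)$ is the index of $\psi$, which is nonnegative.

Suppose that $k(a)=k(b)$. Then $\psi$ is locally convex by Lemma 5. By (6), its gradient sends $u+bx$ to $(u+ax)/s$. Monotonicity of $\nabla\psi$ therefore says that each point of $G$ has a neighborhood on which (1) holds.

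Fix $\lambda\in(a,b)$ and put $d=\min\{\lambda-a,b-\lambda\}$. By (2) and invariance of domain, $\pi_\lambda$ is a local homeomorphism. The $x$-components of its local inverses are $d^{-1}$-Lipschitz. Since $u=\pi_\lambda(x,u)-\lambda x$, the local inverses are Lipschitz maps into $\mathbb R^{2n}$, with a common constant $M$.

Give $G$ the smooth structure and the flat Riemannian metric pulled back by $\pi_\lambda$. The distance in $\mathbb R^{2n}$ between two points of $G$ is at most $M$ times their Riemannian distance. As $G$ is closed, the metric is complete. A local isometry from a complete connected Riemannian manifold to $\mathbb R^n$ is a covering map. Since $\mathbb R^n$ is simply connected, $\pi_\lambda$ is a homeomorphism.

The $x$-component of $\pi_\lambda^{-1}$ is locally $d^{-1}$-Lipschitz on $\mathbb R^n$, hence globally so. Thus (2), and with it (1), holds for all pairs. □

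**Proposition 4.** *The function $k$ is constant on every open interval contained in $\Lambda(G)$.*

*Proof.* Let $\lambda_0$ belong to such an interval. Since $k$ is monotone and takes finitely many values, it is constant on each of $(\lambda_0-\varepsilon,\lambda_0)$ and $(\lambda_0,\lambda_0+\varepsilon)$ for some $\varepsilon>0$. By Proposition 3, $\pi_\lambda$ is injective on all of $G$ when $0<|\lambda-\lambda_0|<\varepsilon$.

Fix $(x_0,u_0)\in G$ and a local potential $f$. Take a closed ball $B$ about $x_0$ on which $\nabla f+\lambda_0I$ is injective. For every $\lambda$ with $|\lambda-\lambda_0|<\varepsilon$, this same ball isolates the critical point $x_0$ of
$$f-\langle u_0,\cdot\rangle+\tfrac\lambda2\|\cdot-x_0\|^2 .$$
By Lemma 1, $k$ is constant near $\lambda_0$. □

We can now pass from local uniqueness to global well-posedness.

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, let $T=\partial f$, and let $a<b$ be real numbers. The following are equivalent.*

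*i) $T+\lambda I$ is locally injective for every $\lambda\in(a,b)$.*

*ii) Inequality (1) holds for all pairs of points of $G(T)$.*

*iii) For every $\lambda\in(a,b)$, the operator $T+\lambda I$ is onto, and its inverse is point-to-point and Lipschitz with constant $1/\min\{\lambda-a,b-\lambda\}$.*

*Proof.* Clearly (iii) implies (i), and (ii) implies (i) by Proposition 1.

Assume (i), and take $a<\lambda_0<a'<b'<b$. The graph $G(T)$ is closed. It is connected because $T$ is upper semicontinuous with nonempty compact convex values. By Lemma 3, applied locally to $f+\frac{\lambda_0}2\|\cdot\|^2$, the set
$$G=\{(u+\lambda_0x,\ x):(x,u)\in G(T)\}$$
is a gradient surface. For $\lambda\in(\lambda_0,b)$ put $t(\lambda)=1/(\lambda-\lambda_0)>0$. Then
$$\pi_{t(\lambda)}(u+\lambda_0x,\ x)=t(\lambda)\,(u+\lambda x).\tag{7}$$
So $\Lambda(G)$ contains the open interval $(1/(b-\lambda_0),\infty)$, on which $k$ is constant by Proposition 4.

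Apply Proposition 3 to the parameters $t(b')<t(a')$ and use (7). We find that $T+\lambda I$ is onto for $\lambda\in(a',b')$, and that
$$\langle\Delta u+a'\Delta x,\ \Delta u+b'\Delta x\rangle\ge0$$
on $G(T)$. Since $a'$ and $b'$ can be taken arbitrarily close to $a$ and $b$, we obtain (ii) and the surjectivity in (iii). The Lipschitz estimate is (2). □

**Corollary 1.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, $T=\partial f$ and $\rho\in(0,1)$. The following are equivalent: $T$ is maximal $\rho$-semimonotone; $T$ is $\rho$-semimonotone; $E_{\rm loc}(T)\cap(\beta,\eta)=\emptyset$.*

*Proof.* The last two conditions are equivalent by Theorem 1 and Proposition 1. Assume that they hold, and that $G(T)\cup\{(y,v)\}$ is $\rho$-semimonotone. By Theorem 1(iii) there is $(x,u)\in G(T)$ with $u+\rho^{-1}x=v+\rho^{-1}y$. Inequality (2) with $\lambda=\rho^{-1}$ gives $x=y$, and hence $u=v$. □

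**Corollary 2.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and $T=\partial f$. The sets $E_{\rm loc}(T)$ and $E(T)$ are nonempty and have the same closure. For $\lambda$ outside this closure, $T+\lambda I$ is onto, and the best Lipschitz constant of its inverse is*
$$\operatorname{Lip}\,(T+\lambda I)^{-1}=\frac1{\operatorname{dist}(\lambda,E(T))}.$$

*Proof.* If $E_{\rm loc}(T)$ were empty, Theorem 1 would give $\|\Delta u\|\ge d\|\Delta x\|$ for every $d>0$, which is impossible.

Suppose that $d=\operatorname{dist}(\lambda,E_{\rm loc}(T))>0$, and apply Theorem 1 to $(\lambda-d,\lambda+d)$. This interval misses $E(T)$, so $d=\operatorname{dist}(\lambda,E(T))$ and the two closures agree. Moreover $T+\lambda I$ is onto, and its inverse is $d^{-1}$-Lipschitz.

For each $\mu\in E(T)$ there is a pair with $\Delta x\neq0$ and $\Delta u+\lambda\Delta x=(\lambda-\mu)\Delta x$. So the Lipschitz constant is at least $1/|\lambda-\mu|$. □

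Next we count the windows.

**Theorem 2.** *If $f\in C^1(\mathbb R^n)$, then each of $E(\nabla f)$ and $E_{\rm loc}(\nabla f)$ is a nonempty union of at most $n$ intervals. Conversely, every nonempty union of at most $n$ intervals equals $E(\nabla f)$ for some $f\in C^1(\mathbb R^n)$.*

*Proof.* The converse is Proposition 2, and nonemptiness is part of Corollary 2.

The graph of $\nabla f$ is a gradient surface. The complement of $E(\nabla f)$ is the union of the sets
$$W_j=\{\lambda\notin E(\nabla f):k(\lambda)=j\},\qquad j=0,\dots,n.$$
If $a<b$ belong to $W_j$, then Proposition 3 shows that $(a,b)$ misses $E(\nabla f)$ and that $k=j$ there. Hence each $W_j$ is an interval, possibly empty.

If $\lambda\in W_0$, then $f+\frac\lambda2\|\cdot\|^2$ is locally convex by Lemma 5, and therefore convex. For $\mu>\lambda$ the map $\nabla f+\mu I$ is then injective, and $k(\mu)\le k(\lambda)=0$. Thus $W_0$ is empty or unbounded above. In the same way, $W_n$ is empty or unbounded below.

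It follows that $\mathbb R\setminus(W_0\cup W_n)$ is an interval. Removing the $n-1$ intervals $W_1,\dots,W_{n-1}$ from it leaves at most $n$ intervals. The same argument applies with $E_{\rm loc}$ in place of $E$. □

**Corollary 3.** *Let $f\in C^1(\mathbb R^n)$. If $\nabla f+\lambda I$ is locally injective for $n$ distinct values of $\lambda$, then it is onto and has a Lipschitz inverse for all $\lambda$ in some nonempty open interval. The number $n$ cannot be replaced by $n-1$.*

*Proof.* By Theorem 1, it suffices to find an open interval in the complement of $E_{\rm loc}(\nabla f)$. By Theorem 2, this complement is a finite union of intervals. If it had empty interior, it would consist of $m\ge n$ points, and $E_{\rm loc}(\nabla f)$ would have $m+1>n$ components. This contradicts Theorem 2.

For sharpness, use Proposition 2 to make $E(\nabla f)$ the complement of $n-1$ points. □

**Corollary 4.** *Let $f\in C^1(\mathbb R^n)$. If $\nabla f+\lambda I$ is locally injective for a dense set of $\lambda\in\mathbb R$, then $f$ is a polynomial of degree at most two.*

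*Proof.* By Theorem 2, $E_{\rm loc}(\nabla f)$ is finite, so it lies in some interval $(-M,M)$. Apply Theorem 1 to $(M,b)$, divide (1) by $b$, and let $b\to\infty$. This shows that $MI+\nabla f$ is monotone. Similarly $MI-\nabla f$ is monotone. So $f$ is both semiconvex and semiconcave, and $\nabla f$ is Lipschitz.

For almost every $x$, the map $\nabla f$ has a symmetric derivative $A$ at $x$. Take $\lambda\notin E_{\rm loc}(\nabla f)$ with $A+\lambda I$ invertible. Join
$$f-\langle\nabla f(x),\cdot\rangle+\tfrac\lambda2\|\cdot-x\|^2$$
linearly to its second order Taylor polynomial at $x$. Along this path the gradient at $y$ is $(A+\lambda I)(y-x)+o(\|y-x\|)$, uniformly in the parameter. By Lemma 1, $k(\lambda)$ is the number of negative eigenvalues of $A+\lambda I$.

Thus the function $k$ determines the eigenvalues of $A$, with multiplicities, independently of $x$. In particular the Laplacian of $f$ is constant almost everywhere, and hence as a distribution. The second derivatives of $f$ are therefore bounded harmonic functions. By Liouville's theorem they are constant. □

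**Remark 1.** Finite dimension is needed in Corollary 1. Multiplication by $-t$ on $L^2(\beta,\eta)$ is a linear gradient with $E(T)=\emptyset$, and it is not $\rho$-semimonotone. Note also that Theorem 2 and Corollaries 3 and 4 are proved for continuous gradients only.

In an arbitrary Hilbert space, the converse of the theorem of [8] survives for gradients if the full regularity of the window is assumed. This is a simple consequence of the Baillon–Haddad theorem. We use it in the following form [3, Theorem 18.15]: if $F$ is a continuous gradient with $0\le\langle\Delta F,\Delta p\rangle\le M\|\Delta p\|^2$ for all pairs, then $\|\Delta F\|^2\le M\langle\Delta F,\Delta p\rangle$.

**Proposition 5.** *Let $H\neq\{0\}$ be a Hilbert space, $f\in C^1(H)$ and $T=\nabla f$. If $T+\lambda I$ is onto and has a Lipschitz inverse for every $\lambda\in(\beta,\eta)$, then $T$ is maximal $\rho$-semimonotone.*

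*Proof.* Let $g=f+\frac1{2\rho}\|\cdot\|^2$ and $S=(\nabla g)^{-1}$, and define $g^*$ as in Lemma 3. Since $S$ is Lipschitz, a first order expansion of $g$ gives $\nabla g^*=S$.

Let $\ell$ be the supremum of $|\langle\Delta S,\Delta p\rangle|/\|\Delta p\|^2$. The Baillon–Haddad theorem, applied to $\ell I+S$, gives $\|\Delta S\|\le\ell\|\Delta p\|$. In particular $\ell>0$. Along a suitable maximizing sequence of pairs, and for one choice of sign, it follows that $\|\Delta S\mp\ell\Delta p\|=o(\|\Delta p\|)$.

Hence $T+(\rho^{-1}\mp\ell^{-1})I$ has no Lipschitz inverse, and so $\ell^{-1}\ge\theta$. By Proposition 1, $T$ is $\rho$-semimonotone. Maximality follows as in Corollary 1. □
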